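\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\begin{center}
{\bf\Large The Optimal Number of Controls for Approximating \\[1mm]
the Set of Trajectories of Nonlinear Systems \\[2mm]
with an $L_p$ Constraint}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} Nonlinear control systems whose controls range over a ball of $L_p$, $1<p<\infty$, are studied. Huseyin, Huseyin and Guseinov proved, without a rate, that finitely many piecewise-constant controls approximate the set of trajectories of such a system in the uniform norm. We determine how many controls are needed if one family has to give accuracy $\varepsilon$ for all systems with given dimensions, initial state, and Lipschitz, growth and smoothness constants. For right-hand sides which are H\"older continuous in time with exponent $\alpha\le 1$, the logarithm of the least number of controls has order $\varepsilon^{-1/\alpha}\log(1/\varepsilon)$. For right-hand sides of class $C^{1,\alpha-1}$ in time and state, $1<\alpha\le2$, it has order $\varepsilon^{-1}$, which is already necessary for a single integrator. The optimal family is explicit in the first case and is obtained by a counting argument in the second. We also estimate the error of the earlier scheme under its original hypotheses, and show that the logarithm of its size is at least of order $\varepsilon^{-p/(p-1)}$ for an integrator. The error estimates extend to Euler's broken lines and to the integral funnel.

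\section{Introduction}

The behaviour of a control system can be recorded at three levels of detail. The attainable set lists the states that can be reached at one instant, the integral funnel lists the reachable pairs of time and state, and the set of trajectories retains the whole motions. A uniform approximation of the last set gives approximations of the other two. It is called internal if it consists of true trajectories generated by admissible controls.

When the control spends a resource, the natural restriction is a bound on its $L_p$ norm. Such a control may be arbitrarily large on a short interval, so estimates for bounded velocities, such as those in \cite{gra,vel}, do not apply directly. For systems affine in the control, finite approximations with error estimates were obtained in \cite{goau} and, under a combination of integral and geometric constraints, in \cite{hhg26}. Urysohn integral equations are treated in \cite{hhg18}. For differential equations which are nonlinear in the control, the attainable sets were approximated in \cite{gus}.

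The closest work is that of Huseyin, Huseyin and Guseinov \cite{hhg}. Their Theorem 3.1 states that the set of trajectories of a nonlinear system is approximated, to any accuracy $\varepsilon$, by the trajectories of finitely many controls which are constant on the intervals of a uniform partition. The step of the partition comes from a compactness argument applied to the given system. Hence the theorem gives neither a rate nor a bound on the number of controls.

In this paper that number is determined up to a constant factor in its logarithm. Let $\F_\alpha$ be the class of systems which satisfy the hypotheses of \cite{hhg} with fixed constants and have smoothness $\alpha$ in the sense of Section 2. Let $M_\alpha(\varepsilon)$ be the least size of a family of admissible controls which gives accuracy $\varepsilon$ for every system in $\F_\alpha$. The main result (Theorem \ref{main}) is
\begin{equation}\label{order}
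\log M_\alpha(\varepsilon)\asymp
\begin{cases}
\varepsilon^{-1/\alpha}\log(1/\varepsilon), & 0<\alpha\le 1,\\
\varepsilon^{-1}, & 1<\alpha\le 2,
\end{cases}
\qquad \varepsilon\to0^+ .
\end{equation}
The orders do not depend on $p$ or on the dimensions, although the constants do. The lower bounds hold for arbitrary measurable controls, and the upper bounds are attained by piecewise-constant ones. Thus the logarithmic factor is unavoidable for Lipschitz systems and disappears for every $\alpha>1$. In the latter case one family serves the whole class with the order that the single system $\dot x=u$ already requires.

Counting open-loop controls is also the idea behind invariance entropy \cite{ck}, and metric entropy is used for trajectory coverage in \cite{dh}. We have not found (\ref{order}) in the literature. Among the tools, the replacement of a relaxed control by a switching one is classical \cite{gam}, and the entropy of a Sobolev ball is taken from \cite{bs}. The lower bounds use bump constructions in the tradition of \cite{kt}, and Section 6 uses the linear dependence method of B\'ar\'any and Grinberg \cite{bg}. The main new ingredient is Proposition \ref{sparse}: all partial sums of $K$ bounded vectors in $\R^d$ can be followed within a constant, and the total sum exactly, by convex combinations of only $O(K^{1-\gamma})$ of these vectors, where $\gamma=\gamma(d)>0$.

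Section 2 contains the conditions and auxiliary propositions. In Section 3 an explicit family with an error estimate is constructed under the hypotheses of \cite{hhg} alone (Theorem \ref{explicit}). In Section 4 a smaller family is obtained for smooth systems (Theorem \ref{smooth}), and in Section 5 the matching lower bounds are proved. Section 6 estimates the error and the size of the family used in \cite{hhg} (Theorem \ref{uniform}). Section 7 deals with Euler's broken lines and the integral funnel (Theorem \ref{euler}).

\section{The System and Auxiliary Propositions}

Fix $n,m\ge1$, $p\in(1,\infty)$, $x_0\in\R^n$ and positive numbers $T,r,c,L$. We study the system
\begin{equation}\label{sys}
\dot x(t)=f(t,x(t),u(t)),\qquad x(0)=x_0,\qquad t\in[0,T],
\end{equation}
with the set of admissible controls
\[
U_{p,r}=\{u\in L_p([0,T];\R^m):\ \|u\|_p\le r\}.
\]
The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the operator norm of a matrix, and $\#$ denotes cardinality. Put
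\[
w(a)=1+|a|^p,\quad E=T+r^p,\quad R=(1+|x_0|)e^{2cE},\quad D=[0,T]\times\{x:|x|\le R\}.
\]
Then $1+|a|\le2w(a)$, and $\int_0^Tw(u)\,dt\le E$ for $u\in U_{p,r}$. Let $\F$ be the class of functions $f:[0,T]\times\R^n\times\R^m\to\R^n$ with the following properties.

\medskip
\textbf{2.A.} $f$ is continuous.

\medskip
\textbf{2.B.} For $(t,x),(t,y)\in D$ and $a,b\in\R^m$,
\[
|f(t,x,a)-f(t,y,b)|\le L(1+|a|+|b|)|x-y|+L|a-b|.
\]

\textbf{2.C.} $|f(t,x,a)|\le c(1+|x|)(1+|a|)$ for all $(t,x,a)$.

\medskip
Every system considered in \cite{hhg} belongs to $\F$ for suitable $c$ and $L$, after a shift of time. For $0<\alpha\le2$, the class $\F_\alpha$ consists of those $f\in\F$ which also satisfy the appropriate one of the next two conditions.

\medskip
\textbf{2.D} (if $\alpha\le1$). $|f(t,x,a)-f(s,x,a)|\le L(1+|a|)|t-s|^\alpha$ for $(t,x),(s,x)\in D$ and $a\in\R^m$.

\medskip
\textbf{2.E} (if $\alpha>1$). For every $a$, the function $f(\cdot,a)$ is continuously differentiable in $z=(t,x)$ on $D$, and for $z,z'\in D$
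\[
|f_z(z,a)|\le L(1+|a|),\qquad |f_z(z,a)-f_z(z',a)|\le L(1+|a|)|z-z'|^{\alpha-1}.
\]

No differentiability in the control is assumed. The letter $C$ denotes positive constants which depend only on $n,m,p,x_0,T,r,c,L$ and, where it occurs, $\alpha$. They may change from line to line.

By Carath\'eodory's existence theorem and Gronwall's inequality, each pair $f\in\F$, $u\in U_{p,r}$ generates a unique trajectory $x_{f,u}$, and
\begin{equation}\label{apriori}
1+|x_{f,u}(t)|\le R,\qquad |\dot x_{f,u}(t)|\le C(1+|u(t)|)\quad\text{a.e.}
\end{equation}
For $V\subset U_{p,r}$ let $X_f(V)=\{x_{f,v}:v\in V\}$. The set of trajectories is $X_f=X_f(U_{p,r})$, and the integral funnel $F_f$ is the union of their graphs. We write $\|\cdot\|_C$ for the uniform norm, and $h_C$, $h_{n+1}$ for the Hausdorff distances in this norm and in $\R^{n+1}$.

Define
\[
\omega_f(\Delta)=\sup\Big\{\frac{|f(t,x,a)-f(s,x,a)|}{w(a)}:\ (t,x),(s,x)\in D,\ |t-s|\le\Delta,\ a\in\R^m\Big\}.
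\]
This function is nondecreasing and subadditive. For every $f\in\F$ it tends to zero as $\Delta\to0^+$. Indeed, the quotient is uniformly small for large $|a|$, by 2.C and $p>1$, and $f$ is uniformly continuous when $a$ is bounded. For $f\in\F_\alpha$ we have $\omega_f(\Delta)\le2L\Delta^{\min\{\alpha,1\}}$. Condition 2.B gives
\begin{equation}\label{freeze}
|f(t,x,a)-f(s,y,a)|\le w(a)\big(\omega_f(|t-s|)+4L|x-y|\big),\qquad (t,x),(s,y)\in D.
\end{equation}

For $v\in U_{p,r}$ and a continuous function $y$ with graph in $D$, define the defect
\[
\df_f(y,v)=\max_{t\in[0,T]}\Big|y(t)-x_0-\int_0^tf(s,y(s),v(s))\,ds\Big|.
\]

\begin{proposition}\label{stab}
For $f\in\F$ we have $\|y-x_{f,v}\|_C\le C\df_f(y,v)$. In particular, $\|x_{f,u}-x_{f,v}\|_C\le C\|u-v\|_1$ for $u,v\in U_{p,r}$.
\end{proposition}

\begin{proof}
By 2.B, $|y(t)-x_{f,v}(t)|\le\df_f(y,v)+\int_0^tL(1+2|v|)\,|y-x_{f,v}|\,ds$, and Gronwall's inequality applies. Moreover, $\df_f(x_{f,u},v)\le L\|u-v\|_1$.
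\end{proof}

For an integer $N\ge2$ put $k_p=\lceil2+1/(p-1)\rceil$ and
\[
W_N=\{a\in N^{-1}\mathbb Z^m:\ |a|\le N^{1/(p-1)}\},\qquad
\Gamma_N=\{jTN^{-k_p}:\ j=0,\dots,N^{k_p}\}.
\]
Both sets have at most $N^C$ elements. The intervals between neighbouring points of $\Gamma_N$ are called cells.

\begin{proposition}\label{quant}
For every $u\in U_{p,r}$ there is a $W_N$-valued $\bar u\in U_{p,r}$ with $\|u-\bar u\|_1\le C/N$. For every $W_N$-valued control $\bar u$, the integral of $w(\bar u)$ over a cell is at most $2T/N$.
\end{proposition}

\begin{proof}
For $\beta>0$,
\begin{equation}\label{tail}
\int_{\{|u|>\beta\}}|u|\,dt\le r^p\beta^{1-p}.
\end{equation}
Put $\bar u=0$ where $|u|>N^{1/(p-1)}$. Elsewhere round each coordinate of $u$ towards zero to a multiple of $1/N$. Then $|\bar u|\le|u|$ and $\|u-\bar u\|_1\le(r^p+T\sqrt m)/N$. The last assertion follows from $k_p\ge1+p/(p-1)$.
\end{proof}

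\section{Approximation of the Set of Trajectories}

For a probability measure $\mu$ on a finite set, write $\mu[g]=\sum_a\mu(\{a\})g(a)$. A relaxed control is a measurable family $\pi=(\pi_t)_{t\in[0,T]}$ of probability measures on $W_N$. It is admissible if $\int_0^T\pi_t[w]\,dt\le E$.

\begin{proposition}\label{chatter}
Let $f\in\F$ and $x\in X_f$, and let $\pi$ be an admissible relaxed control. Let $\mathcal J$ be a finite partition of $[0,T]$ into intervals, and suppose that $\pi_t$ is supported by $A_J\subset W_N$ for $t\in J\in\mathcal J$. Then there is a piecewise-constant $v\in U_{p,r}$ with at most $(n+2)(N+\#\mathcal J)$ pieces such that $v(t)\in A_J$ for $t\in J$ and
\[
\max_t\Big|\int_0^t\big(f(s,x(s),v(s))-\pi_s[f(s,x(s),\cdot)]\big)ds\Big|\le C\big(N^{-1}+\omega_f(N^{-1})\big).
\]
\end{proposition}

\begin{proof}
Let $x=x_{f,u}$. Divide $[0,T]$ into $N$ intervals with equal integrals of $w(u(t))+\pi_t[w]$, and refine this partition by $\mathcal J$. Let $I\subset J$ be one of the resulting intervals and $\tau$ its left endpoint. The length of $I$, the oscillation of $x$ on $I$, and $\int_I\pi_t[w]\,dt$ are all at most $C/N$.

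Put $g(a)=(f(\tau,x(\tau),a),w(a))\in\R^{n+1}$. The mean of $\pi_t[g]$ over $I$ lies in $\conv g(A_J)$. By Carath\'eodory's theorem it is a convex combination of at most $n+2$ vectors $g(a)$ with $a\in A_J$. Let $v$ take these values $a$ on consecutive subintervals of $I$, with lengths proportional to the coefficients. Then $\int_Ig(v)\,dt=\int_I\pi_t[g]\,dt$. The last coordinate of this identity shows that $v$ is admissible.

By the other coordinates and (\ref{freeze}), a complete interval $I$ contributes at most
\[
C\big(N^{-1}+\omega_f(N^{-1})\big)\int_I\pi_t[w]\,dt
\]
to the integral in the statement. These bounds can be summed, since $\pi$ is admissible. The one incomplete interval contributes at most $C\int_I\pi_t[w]\,dt\le C/N$, by 2.C.
\end{proof}

Let $V_N$ be the set of all $W_N$-valued piecewise-constant controls in $U_{p,r}$ which have at most $2(n+2)(N+1)$ pieces and switch only at points of $\Gamma_N$. This set does not depend on $f$.

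\begin{theorem}\label{explicit}
For every $N\ge2$ we have $\log\#V_N\le CN\log N$, and for every $f\in\F$
\[
h_C\big(X_f,X_f(V_N)\big)\le C\big(N^{-1}+\omega_f(N^{-1})\big).
\]
\end{theorem}

\begin{proof}
A member of $V_N$ is described by at most $CN$ elements of $\Gamma_N\times W_N$, which gives the first bound.

Since $X_f(V_N)\subset X_f$, it remains to approximate a given trajectory $x=x_{f,u}$. By Propositions \ref{stab} and \ref{quant} we may assume that $u$ is $W_N$-valued. Apply Proposition \ref{chatter} with $\mathcal J=\{[0,T]\}$ and with $\pi_t$ the Dirac measure at $u(t)$. It gives a $W_N$-valued admissible control $v$ with at most $(n+2)(N+1)$ pieces and
\[
\df_f(x,v)\le C\big(N^{-1}+\omega_f(N^{-1})\big).
\]
Replace $v$ by zero on every cell whose interior contains a switching point. This at most doubles the number of pieces and does not increase the $L_p$ norm, so the new control belongs to $V_N$. Its $L_1$ distance from $v$ is at most $CN\cdot N^{-k_p}N^{1/(p-1)}\le C/N$. Proposition \ref{stab} completes the proof.
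\end{proof}

\section{A Smaller Family for Smooth Systems}

The factor $\log N$ in Theorem \ref{explicit} is the cost of specifying each of about $N$ control values to high precision. For smooth systems we show that about $N^{1-\eta}$ specified values suffice, with $\eta>0$. We begin with two geometric propositions.

\begin{proposition}\label{mono}
For every integer $d\ge0$ there is $b_d\ge1$ with the following property. Let $0<\kappa\le1/2$, and let $\lambda_i,s_i\in\R^d$, $i=1,\dots,M$, satisfy
\[
|s_i|\le1,\qquad\sum_{i<M}|\lambda_{i+1}-\lambda_i|\le M,\qquad
\langle\lambda_i-\lambda_j,s_i-s_j\rangle\ge\kappa\quad(i\ne j).
\]
Then $M\le\kappa^{-b_d}$.
\end{proposition}

\begin{proof}
We use induction on $d$. For $d=0$ we have $M\le1$. For $d\ge1$ put
\[
l=\lfloor(\kappa/8)^{-b_{d-1}}\rfloor+1,\qquad\varrho=\kappa/(8l^2).
\]
We may suppose that $M\ge l$. Let $q=\lfloor M/l\rfloor$, so that $M\le2lq$, and divide the first $lq$ indices into $q$ runs of $l$ consecutive indices. Call a run short if the polygonal line through its points $\lambda_i$ has length at most $4l$. At least $q/2$ runs are short.

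Fix a short run and a unit vector $e$. We claim that the largest and the smallest of the numbers $\langle e,s_i\rangle$ in this run differ by more than $\kappa/(8l)$. Otherwise $|\langle e,\lambda_i-\lambda_j\rangle\langle e,s_i-s_j\rangle|\le\kappa/2$ within the run. The projections of $\lambda_i/4$ and $s_i$ onto $e^\perp$ would then satisfy the hypotheses in dimension $d-1$, with $l$ terms and with $\kappa/8$ in place of $\kappa$. This contradicts the choice of $l$. The claim implies that the arithmetic mean $g$ of the $s_i$ in the run satisfies
\begin{equation}\label{thick}
\max_{i\text{ in the run}}\langle e,s_i-g\rangle\ge\varrho\qquad\text{for every unit vector }e.
\end{equation}

Take two short runs whose means satisfy $|g-g'|\le\varrho$, and let $\lambda,\lambda'$ be their first points. Since $|s_i-s_j|\le2$, the hypothesis gives $|\lambda-\lambda'|\ge\kappa/2$. Put $e=(\lambda-\lambda')/|\lambda-\lambda'|$. By (\ref{thick}) there are $i$ in the first run and $j$ in the second with $\langle e,s_i-g\rangle\le-\varrho$ and $\langle e,s_j-g'\rangle\ge\varrho$. Then $\langle e,s_i-s_j\rangle\le-\varrho$. As both runs are short,
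\[
0<\langle\lambda_i-\lambda_j,s_i-s_j\rangle\le-\varrho|\lambda-\lambda'|+16l .
\]
Thus $\kappa/2\le|\lambda-\lambda'|\le16l/\varrho$.

Cover the unit ball by at most $(5/\varrho)^d$ sets of diameter at most $\varrho$. By the last two-sided bound and a comparison of volumes, each set contains the means of at most $(65l/(\varrho\kappa))^d$ short runs. Therefore
\[
M\le2lq\le4l\Big(\frac{325\,l}{\varrho^2\kappa}\Big)^d .
\]
Since $\kappa\le1/2$, the right-hand side is bounded by a power of $1/\kappa$ which depends only on $d$.
\end{proof}

\begin{corollary}\label{curve}
Let $\nu=1/(b_d+1)$ and $0<\tau\le1$. Suppose that $|s_i|\le1$, $\sum_{i<M}|\lambda_{i+1}-\lambda_i|\le1$, and $\langle\lambda_i-\lambda_j,s_i-s_j\rangle\ge\tau$ for $i\ne j$. Then $M\le2^{b_d}\tau^{\nu-1}$.
\end{corollary}

\begin{proof}
Apply Proposition \ref{mono} to $M\lambda_i$ and $s_i$ with $\kappa=\min\{M\tau,1/2\}$. Either $M\le2^{b_d}$ or $M\le(M\tau)^{-b_d}$, and the latter means $M\le\tau^{\nu-1}$.
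\end{proof}

We shall use the following theorem of Haussler and Welzl \cite{hw}. Given $K$ points of $\R^d$, counted with multiplicity, and $0<\epsilon<1$, one can select at most $C_d\,\epsilon^{-1}\log(2/\epsilon)$ of them so that every open half-space containing more than $\epsilon K$ of the points contains a selected point. Here and below $C_d$ denotes constants which depend only on $d$.

\begin{proposition}\label{sparse}
For every $d\ge1$ there is $\gamma=\gamma(d)\in(0,1)$ with the following property. For any $s_1,\dots,s_K$ in the unit ball of $\R^d$ there are a set $A\subset\{1,\dots,K\}$ and points $y_1,\dots,y_K\in\conv\{s_j:j\in A\}$ such that
\[
\#A\le C_dK^{1-\gamma},\qquad
\max_{k\le K}\Big|\sum_{i\le k}(s_i-y_i)\Big|\le C_d,\qquad
\sum_{i\le K}(s_i-y_i)=0 .
\]
\end{proposition}

\begin{proof}
\emph{Step 1.} We first prove the assertion without the final equality, but with all partial sums bounded by $d^{-1/2}$. For $K$ below any threshold depending on $d$, one can take all indices and $y_i=s_i$. So let $K$ be large.

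With $\nu$ from Corollary \ref{curve}, put $\rho=K^{-1/(2d)}$ and $Q=K^{\nu/(4d)}$. Let $A$ consist of the indices of a $\rho$-net of $\{s_i\}$ with at most $(3/\rho)^d$ points, together with the indices given by the Haussler--Welzl theorem for $\epsilon=Q/K$. Then
\[
\#A\le3^dK^{1/2}+C_d(K/Q)\log(2K)\le C_dK^{1-\nu/(8d)}.
\]
Define
\[
\phi_i(\lambda)=\langle\lambda,s_i\rangle-\max_{j\in A}\langle\lambda,s_j\rangle .
\]
By the first part of $A$, $\phi_i(\lambda)\le\rho|\lambda|$. By the second part, for each $\lambda$ at most $Q$ indices $i$ satisfy $\phi_i(\lambda)>0$.

Let the $y_i$ range over $\conv\{s_j:j\in A\}$. The minimax theorem gives
\begin{equation}\label{dual}
\min_{y}\max_{k}\Big|\sum_{i\le k}(s_i-y_i)\Big|
=\max_{\sum_k|\mu_k|\le1}\min_y\sum_k\Big\langle\mu_k,\sum_{i\le k}(s_i-y_i)\Big\rangle
=\max_{\sum_k|\mu_k|\le1}\sum_i\phi_i(\lambda_i),
\end{equation}
where $\mu_k\in\R^d$ and $\lambda_i=\sum_{k\ge i}\mu_k$. Fix such $\mu_k$. Then $|\lambda_i|\le1$ and $\sum_i|\lambda_{i+1}-\lambda_i|\le1$.

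For $0<\tau\le\rho$ let $G_\tau=\{i:\phi_i(\lambda_i)>\tau\}$. Join distinct $i,j\in G_\tau$ by an edge if $\phi_j(\lambda_i)>0$ or $\phi_i(\lambda_j)>0$. This graph has at most $Q\,\#G_\tau$ edges. By Tur\'an's theorem it has an independent set with at least $\#G_\tau/(2Q+1)$ vertices. For distinct $i,j$ in that set,
\[
\langle\lambda_i-\lambda_j,s_i-s_j\rangle
=\phi_i(\lambda_i)-\phi_j(\lambda_i)+\phi_j(\lambda_j)-\phi_i(\lambda_j)>2\tau .
\]
Corollary \ref{curve}, applied to this subsequence, gives $\#G_\tau\le C_dQ\tau^{\nu-1}$. Hence
\[
\sum_i\phi_i(\lambda_i)\le\int_0^\rho\#G_\tau\,d\tau\le C_dQ\rho^\nu=C_dK^{-\nu/(4d)} .
\]
For large $K$ this is at most $d^{-1/2}$, and (\ref{dual}) completes Step 1.

\emph{Step 2.} Let $q\le d$ be the dimension of the affine hull of the $s_i$. Choose a set $S=\{j_0,\dots,j_q\}$ of indices whose points span a $q$-simplex of largest volume. Let $\xi_i\in\R^{q+1}$ be the vector of barycentric coordinates of $s_i$ with respect to this simplex. These coordinates are signed ratios of volumes, so they lie in $[-1,1]$.

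Apply Step 1 in dimension $d+1$ to the vectors $\xi_i/\sqrt{d+1}$, $i\notin S$, padded with zeros if necessary. We obtain a set $A'$ of at most $C_dK^{1-\gamma}$ indices and points $\zeta_i\in\conv\{\xi_j:j\in A'\}$, $i\notin S$, such that the partial sums of $\xi_i-\zeta_i$ over $i\notin S$ have norm at most $1$. If every index is in $S$, take $A'=\emptyset$.

Put $e=\sum_{i\notin S}(\xi_i-\zeta_i)$. The coordinates of $e$ have sum zero and are at least $-1$. For $i\in S$ define
\[
\zeta_i=\frac{(1,\dots,1)+e}{q+1}.
\]
This point lies in the standard simplex, which equals $\conv\{\xi_j:j\in S\}$, and $\sum_{i\in S}(\xi_i-\zeta_i)=-e$. So the full sum of $\xi_i-\zeta_i$ vanishes, and its partial sums have norm at most $2d+3$. It remains to take $A=A'\cup S$ and $y_i=\sum_{l=0}^q\zeta_i^{\,l}s_{j_l}$.
\end{proof}

We return to the control system. For $f\in\F_\alpha$ with $\alpha>1$ and $z_*\in D$, Condition 2.E and the convexity of $D$ give
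\begin{equation}\label{taylor}
|f(z,a)-f(z_*,a)-f_z(z_*,a)(z-z_*)|\le2Lw(a)|z-z_*|^\alpha,\qquad z\in D .
\end{equation}

\begin{proposition}\label{alphabet}
Let $1<\alpha\le2$. There is $\eta=\eta(n,p,\alpha)\in(0,1)$ with the following property. Let $N\ge2$ and $f\in\F_\alpha$, let $u\in U_{p,r}$ be $W_N$-valued, and put $x=x_{f,u}$. Then there are a partition $\mathcal J$ of $[0,T]$ into intervals with endpoints in $\Gamma_N$, nonempty sets $A_J\subset W_N$, and a piecewise-constant $v\in U_{p,r}$ with at most $CN$ pieces, such that $v(t)\in A_J$ for $t\in J$ and
\[
\int_Jw(u)\,dt\le CN^{-1/\alpha}\quad(J\in\mathcal J),\qquad
\sum_{J\in\mathcal J}\#A_J\le CN^{1-\eta},\qquad
\df_f(x,v)\le C/N .
\]
\end{proposition}

\begin{proof}
Put $H=N^{-1/\alpha}$, so that $NH\ge1$. Moving from left to right, join cells into an interval until the integral of $w(u)$ over it reaches $H$, and then start the next interval. By Proposition \ref{quant}, the resulting partition $\mathcal J$ satisfies $\int_Jw(u)\,dt\le CH$ and $\#\mathcal J\le C/H$.

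Let $z(t)=(t,x(t))$, and let $z_J$ be its value at the left endpoint of $J$. By (\ref{apriori}), the numbers $\ell_J=\int_J|\dot z|\,dt$ satisfy $\ell_J\le CH$ and $\sum_J\ell_J\le C$. Define
\[
g_J(a)=\big(f(z_J,a),f_z(z_J,a)\big),\qquad G_J(a)=\big(g_J(a),|a|,w(a)\big)\in\R^d,\qquad d=n^2+2n+2 .
\]
Then $|g_J(a)|\le C(1+|a|)$. Take $\gamma=\gamma(d)$ from Proposition \ref{sparse}, and define $\beta\ge1$ by $\beta^p=(NH)^{\gamma/2}$. We construct a relaxed control $\pi$ such that, for every $J$,
\begin{equation}\label{match}
\int_J\big(G_J(u(s))-\pi_s[G_J]\big)ds=0,\qquad
\Big|\int_{J\cap[0,t]}\big(g_J(u(s))-\pi_s[g_J]\big)ds\Big|\le\frac CN\quad(t\in J).
\end{equation}
It suffices to achieve this separately on $J^+=J\cap\{|u|>\beta\}$ and on $J^-=J\setminus J^+$. Sets of measure zero are ignored.

\emph{Large values.} Cut $J^+$, in the order of time, into $\lceil N\int_{J^+}|u|\,dt\rceil$ parts with equal integrals of $|u|$. On each part let $\pi_t$ be one fixed measure for which $\pi_t[G_J]$ equals the mean of $G_J(u)$ over that part. By Carath\'eodory's theorem it can be chosen with at most $d+1$ atoms, all in $W_N$ and of norm greater than $\beta$. Complete parts contribute nothing to (\ref{match}). On each part the integrals of $|u|$ and $\pi_t[\,|\cdot|\,]$ are equal and at most $1/N$. Since $|g_J(a)|\le C|a|$ for $|a|\ge1$, an incomplete part contributes at most $C/N$. At most $(d+1)(1+N\int_{J^+}|u|\,dt)$ atoms have been used.

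\emph{Small values.} Cut $J^-$, in the order of time, into $K=\lceil NH\beta^p\rceil$ parts of equal measure. This measure is at most $C/(N\beta^p)$. Let $s_i$ be the mean of $G_J(u)$ over the $i$-th part. Then $|s_i|\le C\beta^p$, and $s_i$ is a convex combination of at most $d+1$ vectors $G_J(a)$ with $a\in W_N$, $|a|\le\beta$.

Apply Proposition \ref{sparse} to the vectors $s_i/(C\beta^p)$ and scale back. The resulting points have the form $y_i=\mu_i[G_J]$, where all the probability measures $\mu_i$ are supported by one set of at most $CK^{1-\gamma}$ points of $W_N$ of norm at most $\beta$. Put $\pi_t=\mu_i$ on the $i$-th part. The total error is zero. The complete parts preceding $t$, and also an incomplete part, contribute at most $C\beta^p/(N\beta^p)=C/N$. This proves (\ref{match}).

Let $A_J$ be the set of all atoms used on $J$. By (\ref{tail}),
\[
\sum_J\#A_J\le C\Big(\frac1H+N\beta^{1-p}+\frac{(NH\beta^p)^{1-\gamma}}H\Big)
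\le CN\Big(\frac1{NH}+\beta^{1-p}+(NH)^{-\gamma/2}\Big)\le CN^{1-\eta},
\]
where $\eta=(1-1/\alpha)\gamma(p-1)/(2p)$. The last coordinate of $G_J$ in (\ref{match}) shows that $\pi$ is admissible.

Put $P_J(z,a)=f(z_J,a)+f_z(z_J,a)(z-z_J)$. Denote the second integral in (\ref{match}) by $(\Xi^0(t),\Xi^1(t))$, according to the two components of $g_J$. For $t\in J$, integration by parts gives
\[
\int_{J\cap[0,t]}\big(P_J(z(s),u(s))-\pi_s[P_J(z(s),\cdot)]\big)ds
=\Xi^0(t)+\Xi^1(t)(z(t)-z_J)-\int_{J\cap[0,t]}\Xi^1(s)\dot z(s)\,ds .
\]
This expression always has norm at most $C/N$. At the right endpoint of $J$ the first two terms vanish, and the norm is at most $C\ell_J/N$. By (\ref{taylor}), $|f(z(s),a)-P_J(z(s),a)|\le Cw(a)/N$ on $J$. Summing over $J$, we obtain
\[
\max_t\Big|x(t)-x_0-\int_0^t\pi_s[f(s,x(s),\cdot)]\,ds\Big|\le C/N .
\]
Since $\#\mathcal J\le CN$ and $\omega_f(1/N)\le2L/N$, Proposition \ref{chatter} now provides $v$.
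\end{proof}

We also need the theorem of Birman and Solomjak \cite{bs}: for $p>1$, a bounded subset of $W^{1,p}([0,T];\R^n)$ contains, for each $\varepsilon\in(0,1]$, an $\varepsilon$-net in the uniform norm with at most $\exp(C'/\varepsilon)$ elements. The constant $C'$ depends only on $n,p,T$ and the bound. By (\ref{apriori}), this applies to $\bigcup_{f\in\F}X_f$.

\begin{theorem}\label{smooth}
Let $1<\alpha\le2$. For every $N\ge2$ there is a set $V_N^*\subset U_{p,r}$ of piecewise-constant controls, each with at most $CN$ pieces, such that $\log\#V_N^*\le CN$ and
\[
h_C\big(X_f,X_f(V_N^*)\big)\le C/N\qquad\text{for every }f\in\F_\alpha .
\]
\end{theorem}

\begin{proof}
Fix a $1/N$-net $Y\subset\bigcup_{f\in\F}X_f$ of this union, with $\log\#Y\le CN$. We attach a label to every pair $(f,u)$ in which $f\in\F_\alpha$ and $u\in U_{p,r}$ is $W_N$-valued.

Take $\mathcal J$, $A_J$ and $v$ from Proposition \ref{alphabet}, and let $z_J$ and $P_J$ be as in its proof. Choose $y\in Y$ with $\|y-x_{f,u}\|_C\le1/N$. By 2.B,
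\begin{equation}\label{ydef}
\df_f(y,v)\le C/N .
\end{equation}
For $a\in A_J$, round the coefficients of the affine map $z\mapsto P_J(z,a)$ to multiples of $1/N$, and call the result $\widetilde P_{J,a}$. The coefficients are bounded by $CN^{1/(p-1)}$, so at most $N^C$ such maps can occur. For $t\in J$ we have $|(t,y(t))-z_J|\le CN^{-1/\alpha}$. Hence (\ref{taylor}) gives
\begin{equation}\label{model}
|f(t,y(t),a)-\widetilde P_{J,a}(t,y(t))|\le Cw(a)/N,\qquad t\in J,\ a\in A_J .
\end{equation}

The label of $(f,u)$ consists of $y$ and the set of triples $(J,a,\widetilde P_{J,a})$ with $J\in\mathcal J$, $a\in A_J$. There are at most $CN^{1-\eta}$ triples, each drawn from a fixed set of size $N^C$. So the logarithm of the number of labels is at most
\[
CN+CN^{1-\eta}\log N\le CN .
\]
For each label that occurs, choose one pair $(f',u')$ with this label, and put its control $v'$ into $V_N^*$.

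Now let $(f,u)$ be any pair, and let $(f',u')$ be the chosen pair with the same label. The two pairs share $y$, $\mathcal J$, the sets $A_J$ and the maps $\widetilde P_{J,a}$. Since $v'(t)\in A_J$ on $J$, inequality (\ref{model}) for $f$ and for $f'$ gives
\[
|f(t,y(t),v'(t))-f'(t,y(t),v'(t))|\le Cw(v'(t))/N .
\]
Together with (\ref{ydef}) for $(f',u')$, this yields $\df_f(y,v')\le C/N$. By Proposition \ref{stab}, $\|x_{f,v'}-x_{f,u}\|_C\le C/N$. Propositions \ref{stab} and \ref{quant} remove the restriction that $u$ be $W_N$-valued.
\end{proof}

\section{The Least Number of Controls}

Let $M_\alpha(\varepsilon)$ be the least cardinality of a set $V\subset U_{p,r}$ such that $h_C(X_f,X_f(V))\le\varepsilon$ for all $f\in\F_\alpha$. The member of $V$ which approximates a given trajectory may depend on $f$, but $V$ itself may not.

Put $c_*=\min\{c,L\}$ and $a_*=\min\{1,rT^{-1/p}\}$. Every control bounded by $a_*$ is admissible. We write $e_1$ for the first coordinate vector and $a^1$ for the first coordinate of $a$. The integrator
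\[
f^0(t,x,a)=c_*a^1e_1
\]
belongs to every class $\F_\alpha$.

\begin{theorem}\label{main}
Let $1<p<\infty$ and $0<\alpha\le2$. There are $C$ and $\varepsilon_0>0$, depending only on $\alpha$ and the fixed data, such that for $0<\varepsilon\le\varepsilon_0$
\begin{align*}
C^{-1}\varepsilon^{-1/\alpha}\log(1/\varepsilon)&\le\log M_\alpha(\varepsilon)\le C\varepsilon^{-1/\alpha}\log(1/\varepsilon)&&\text{if }\alpha\le1,\\
C^{-1}\varepsilon^{-1}&\le\log M_\alpha(\varepsilon)\le C\varepsilon^{-1}&&\text{if }\alpha>1 .
\end{align*}
The upper bounds are attained by piecewise-constant controls. The first lower bound remains true if only the attainable sets at time $T$ have to be approximated. The second remains true if only the system $f^0$ is considered.
\end{theorem}

\begin{proof}
For the upper bounds, use Theorem \ref{explicit} with $N=\lceil(C/\varepsilon)^{1/\alpha}\rceil$ and Theorem \ref{smooth} with $N=\lceil C/\varepsilon\rceil$. For the lower bounds, divide $[0,T]$ into equal intervals $I_1,\dots,I_N$ of length $\Delta=T/N$.

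First let $N$ be the largest integer with $c_*a_*\Delta>\varepsilon$. Consider the $2^N$ controls which equal $\pm a_*e_1$ on each $I_i$. Two of their trajectories under $f^0$ are at distance $2c_*a_*\Delta>2\varepsilon$ at the end of the first interval on which the controls differ. Hence at least $2^N$ controls are needed, which proves the second lower bound.

Now let $\alpha\le1$, and let $N$ be the largest integer with $\varepsilon\le c_*T\Delta^\alpha/8$. Then $N\asymp\varepsilon^{-1/\alpha}$. For small $\varepsilon$ we have $\Delta\le1$ and $q:=\Delta^\alpha/a_*<1$. Put $\psi(t)=\operatorname{dist}(t,\Delta\mathbb Z)^\alpha$, and for $\xi\in[0,a_*]^N$ define
\[
f^\xi(t,x,a)=c_*\big(\psi(t)-|a^1-\xi_i|\big)_+\,e_1,\qquad t\in I_i .
\]
This function vanishes at the partition points, is bounded by $c$, and is $L$-Lipschitz in $a$. It also satisfies 2.D. Indeed, if $t,s$ lie in one interval, then $|\psi(t)-\psi(s)|\le|t-s|^\alpha$. Otherwise both $\psi(t)$ and $\psi(s)$ are at most $|t-s|^\alpha$. So $f^\xi\in\F_\alpha$.

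The admissible control equal to $\xi_ie_1$ on $I_i$ increases the first coordinate of the state by $c_*\int_0^T\psi\,dt\ge c_*T\Delta^\alpha/4$. An arbitrary control $v$ increases it by $c_*\Delta^{1+\alpha}\sum_iZ_i$, where
\[
Z_i=\Delta^{-1-\alpha}\int_{I_i}\big(\psi(t)-|v^1(t)-\xi_i|\big)_+dt\in[0,1].
\]
Suppose that $V$ approximates the attainable set at time $T$ of every $f^\xi$ within $\varepsilon$. Then for every $\xi$ some $v\in V$ satisfies $\sum_iZ_i\ge N/8$.

Fix $v$ and let $\xi$ be uniformly distributed. The $Z_i$ are independent. Since $\int_\R(\psi-|s|)_+ds=\psi^2\le\Delta^{2\alpha}$, we have $\mathbb EZ_i\le q$. By convexity $q^{-Z_i}\le1+Z_i/q$, and therefore
\[
\mathbb P\Big(\sum_iZ_i\ge N/8\Big)\le q^{N/8}\prod_i\mathbb E\,q^{-Z_i}\le2^Nq^{N/8}.
\]
These events, for $v\in V$, cover the cube. Thus
\[
\log\#V\ge\frac N8\log\frac{a_*N^\alpha}{T^\alpha}-N\log2\ge C^{-1}N\log N
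\]
for large $N$. This is the first lower bound.
\end{proof}

\begin{remark}
For a single system $f\in\F$, at most $\exp(C/\varepsilon)$ piecewise-constant controls give accuracy $\varepsilon\le1$. To see this, take $N$ so large that the error in Theorem \ref{explicit} is at most $\varepsilon/2$, and apply the Birman--Solomjak theorem to $X_f(V_N)$. So the larger order for $\alpha\le1$ is exactly the price of choosing the family independently of $f$.
\end{remark}

\section{Controls on a Uniform Partition}

We now examine the family of \cite{hhg}. Let $\Delta=T/N$ and $t_i=i\Delta$, let $\beta$ be a positive integer multiple of $\delta>0$, and let $S_\sigma$ be a finite $\sigma$-net of the unit sphere of $\R^m$, contained in that sphere. The set $U^{\beta,\Delta,\delta,\sigma}$ consists of the admissible controls which are constant on each $[t_{i-1},t_i)$ and take values of the form $j\delta s$, where $j\in\{0,\dots,\beta/\delta\}$ and $s\in S_\sigma$.

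\begin{theorem}\label{uniform}
Let $\beta\ge1$ and $\Delta\le1$.

{\rm(i)} For every $f\in\F$,
\begin{equation}\label{uerr}
h_C\big(X_f,X_f(U^{\beta,\Delta,\delta,\sigma})\big)\le C\big(\beta^{1-p}+\Delta^{1-1/p}+\omega_f(\Delta)+\delta+\sigma\big).
\end{equation}

{\rm(ii)} For $f=f^0$ the left-hand side of (\ref{uerr}) is at least $c_*r\Delta^{1-1/p}/3$. If it is at most $\varepsilon\le c_*a_*T/2$, then
\[
\log\#U^{\beta,\Delta,\delta,\sigma}\ge C^{-1}\varepsilon^{-p/(p-1)} .
\]
\end{theorem}

\begin{proof}
(i) Put $\beta'=\min\{\beta,\Delta^{-1/p}\}$, and let $W$ be the set of allowed values of norm at most $\beta'$. Given $u\in U_{p,r}$, replace it by zero where $|u|>\beta'$. Elsewhere round its norm down to a multiple of $\delta$, and its direction to a nearest point of $S_\sigma$. The control remains admissible. By (\ref{tail}) it changes in $L_1$ by at most $C(\beta^{1-p}+\Delta^{1-1/p}+\delta+\sigma)$. So by Proposition \ref{stab} we may assume that $u$ is $W$-valued.

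Let $x=x_{f,u}$, let $\mu_i$ be the normalized distribution of $u$ on $[t_{i-1},t_i)$, and put $g_i(a)=\Delta f(t_{i-1},x(t_{i-1}),a)$. Then $|g_i|\le C\Delta^{1-1/p}$ on $W$. For $k=1,\dots,N$ we construct probability measures $\mu_1^k,\dots,\mu_k^k$ on $W$ such that
\begin{equation}\label{float}
\sum_{i\le k}\mu_i^k[g_i]=\sum_{i\le k}\mu_i[g_i],\qquad\sum_{i\le k}\mu_i^k[w]\le\sum_{i\le k}\mu_i[w].
\end{equation}
In addition, at most $n$ of them will not be Dirac measures, and $\mu_i^k=\mu_i^{k-1}$ whenever the latter is a Dirac measure.

At step $k$, consider the polytope of all $k$-tuples which satisfy the equality in (\ref{float}) and retain the earlier Dirac measures. It contains $(\mu_1^{k-1},\dots,\mu_{k-1}^{k-1},\mu_k)$. Choose a vertex which minimizes $\sum_i\mu_i^k[w]$. The inequality in (\ref{float}) then holds by induction. Suppose that $n+1$ of the measures had two atoms each. Moving mass within these pairs gives $n+1$ independent two-sided directions, and some nontrivial combination of them preserves the $n$ scalar equations. This is impossible at a vertex.

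On $[t_{i-1},t_i)$ let $v$ equal an atom $v_i$ of $\mu_i^N$ of least norm. By (\ref{float}), $v\in U^{\beta,\Delta,\delta,\sigma}$. For each $k$, all but at most $n$ of the $\mu_i^k$ are Dirac measures at $v_i$. Hence
\[
\Big|\sum_{i\le k}\big(g_i(v_i)-\mu_i[g_i]\big)\Big|\le C\Delta^{1-1/p}.
\]
On each interval, the oscillation of $x$ and the integrals of $1+|u|$ and $1+|v|$ are at most $C\Delta^{1-1/p}$. By (\ref{freeze}) we conclude that $\df_f(x,v)\le C(\Delta^{1-1/p}+\omega_f(\Delta))$, and Proposition \ref{stab} gives (\ref{uerr}).

(ii) Let $u$ equal $r\Delta^{-1/p}e_1$ on $[0,\Delta/2)$, the opposite vector on $[\Delta/2,\Delta)$, and zero afterwards. Its trajectory is at distance $c_*r\Delta^{1-1/p}/2$ from $x_0$ at time $\Delta/2$, and returns to $x_0$ at time $\Delta$. Every trajectory generated by the family is affine on $[0,\Delta]$. If its error is $\varepsilon$, then at time $\Delta/2$ it is within $\varepsilon/2$ of $x_0$. Thus $3\varepsilon/2\ge c_*r\Delta^{1-1/p}/2$, as claimed.

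To approximate the trajectory of $u\equiv a_*e_1$ within $c_*a_*T/2$, the family must contain some $v$ with $\|v\|_1\ge a_*T/2$. By H\"older's inequality, $v$ is nonzero on at least $C^{-1}/\Delta$ intervals. Replacing $v$ by zero on any subset of these intervals gives distinct members of the family. So the logarithm of its size is at least $C^{-1}/\Delta\ge C^{-1}\varepsilon^{-p/(p-1)}$.
\end{proof}

\begin{remark}
On the class $\F_\alpha$, the scheme of \cite{hhg} can attain the order (\ref{order}) if and only if $\alpha\le1-1/p$. In that case take $\Delta\asymp\varepsilon^{1/\alpha}$, $\beta\asymp\varepsilon^{-1/(p-1)}$, $\delta\asymp\sigma\asymp\varepsilon$ and $\#S_\sigma\le(3/\sigma)^m$ in (i). For larger $\alpha$, part (ii) excludes it. For example, when $p=2$ and $\alpha>1$, the scheme needs at least $\exp(C^{-1}\varepsilon^{-2})$ controls, whereas $\exp(C\varepsilon^{-1})$ suffice.
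\end{remark}

\section{Euler's Broken Lines and the Integral Funnel}

Let $v\in U_{p,r}$ equal $v_i$ on the interval $[\tau_i,\tau_{i+1})$ of a partition of $[0,T]$. The corresponding Euler's broken line is defined by
\[
y(0)=x_0,\qquad y(t)=y(\tau_i)+(t-\tau_i)f(\tau_i,y(\tau_i),v_i),\quad t\in[\tau_i,\tau_{i+1}].
\]

\begin{proposition}\label{line}
Let $f\in\F$. Suppose that $\tau_{i+1}-\tau_i\le\Delta$ and $(\tau_{i+1}-\tau_i)(1+|v_i|)\le\chi$ for all $i$. Then $\|y-x_{f,v}\|_C\le C(\chi+\omega_f(\Delta))$. The same bound holds for the Hausdorff distance between the graph of $x_{f,v}$ and the set of vertices $(\tau_i,y(\tau_i))$.
\end{proposition}

\begin{proof}
By 2.C, on the $i$-th interval
\[
1+|y(t)|\le\big(1+|y(\tau_i)|\big)\exp\big(c(t-\tau_i)(1+|v_i|)\big).
\]
So the graph of $y$ lies in $D$, and $y$ oscillates by at most $C\chi$ on each interval. Inequality (\ref{freeze}) gives $\df_f(y,v)\le C(\chi+\omega_f(\Delta))$, and Proposition \ref{stab} applies. Finally, every point of the graph of $y$ is within $C\chi$ of a vertex.
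\end{proof}

For $v$ in $V_N$ or $V_N^*$, use the partition formed by the switching points of $v$ and the points which divide $\int_0^Tw(v)\,dt$ into $N$ equal parts. It has at most $CN$ intervals. For $v\in U^{\beta,\Delta,\delta,\sigma}$, use the uniform partition. For each of these three families $V$, let $Z_f(V)$ be the set of the resulting broken lines, and let $\Phi_f(V)\subset\R^{n+1}$ be the finite set of all their vertices.

\begin{theorem}\label{euler}
The sum $h_C(X_f,Z_f(V))+h_{n+1}(F_f,\Phi_f(V))$ does not exceed

{\rm(i)} $C(N^{-1}+\omega_f(N^{-1}))$, if $f\in\F$ and $V=V_N$;

{\rm(ii)} $C/N$, if $f\in\F_\alpha$, $1<\alpha\le2$ and $V=V_N^*$;

{\rm(iii)} $C(\beta^{1-p}+\Delta^{1-1/p}+\omega_f(\Delta)+\delta+\sigma)$, if $f\in\F$, $V=U^{\beta,\Delta,\delta,\sigma}$, $\beta\ge1$ and $\Delta\le1$.
\end{theorem}

\begin{proof}
In cases (i) and (ii), Proposition \ref{line} applies with $\Delta=E/N$ and $\chi=2E/N$. In case (iii) it applies with $\chi=\Delta+r\Delta^{1-1/p}$, by H\"older's inequality. The Hausdorff distance between $F_f$ and the union of the graphs of $X_f(V)$ is at most $h_C(X_f,X_f(V))$. The assertions now follow from Theorems \ref{explicit}, \ref{smooth} and \ref{uniform} and the triangle inequality.
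\end{proof}

\section*{Conclusion}

Under the hypotheses of \cite{hhg}, the set of trajectories and the integral funnel are approximated, with an error estimate, by means of an explicit family of controls which does not depend on the right-hand side. On the classes $\F_\alpha$ with $\alpha\le1$, the logarithm of the size of this family has the least possible order. For $1<\alpha\le2$ the least order is $1/\varepsilon$. The family which attains it is obtained by counting, and no efficient algorithm for listing it is claimed. The dependence of the constants on $p$ and on the dimensions has not been optimized.

\end{document}
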